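# Resilient Aggregation Using Lists of Safe Points: Subexponential Weak ε-Nets in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that observes $N$ states in $\mathbb R^d$, up to $F$ of them adversarial, can be sure of naming a point in the convex hull of the normal states only if $F<N/(d+1)$. We study how far this bound improves when the agent may name a *list* of points, at least one of which must be safe. For every fixed $\varphi<1$, we show that $\exp(Cd^{1-c})$ points suffice against $F\le\varphi N$ adversaries, where $c,C>0$ depend only on $\varphi$. This holds for any number of agents and arbitrary real states, with exact membership in the hull. Equivalently, for every fixed $\varepsilon>0$, weak $\varepsilon$-nets for convex sets have size subexponential in the dimension. We then consider states in general position and require the safe point to be *interior*, as Abbas, Shabbir, Li and Koutsoukos do. For fixed $\varphi$, the worst-case list size is then $e^{\Theta(d)}$, but it becomes subexponential once $N$ is large enough. The upper bounds are existence results, and $c$ is very small.

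## 1. Introduction

In resilient vector consensus, normal agents must agree on a point in the convex hull of their initial states, although some of their neighbors are adversarial [20]. The basic step is to find a *safe point*, which lies in the hull of the normal neighbors whichever neighbors are adversarial. Abbas, Shabbir, Li and Koutsoukos [1] use centerpoints for this step. They obtain interior safe points up to an adversarial fraction of about $1/(d+1)$, and they show that this fraction is the limit for a single point. Thus resilience vanishes as the dimension grows.

In this paper, we let the agent return several candidates, for instance several rendezvous locations, and ask that one of them be safe. Any $F+1$ of the observed states form such a list, but that list grows with the network. The question is how short a list can be regardless of $N$. Our contributions are as follows.

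- For every fixed $\varphi<1$, lists of size $\exp(Cd^{1-c})$ tolerate $\varphi N$ adversaries (Theorem 4.3). No assumption is made on $N$, on the distribution of the states, or on their precision.
- For interior safe points and states in general position, the worst-case list size is exponential in $d$ for each fixed $\varphi$ (Proposition 4.1 and Theorem 4.11). The ratio of our upper and lower exponential rates tends to $2$ as $\varphi\to0$.
- This exponential cost comes only from small neighborhoods. For $N\ge\exp(Cd^{1-c})$, subexponential interior lists exist (Theorem 4.11).

A safe list is a *weak $\varepsilon$-net* with $\varepsilon=1-F/N$. Alon, Bárány, Füredi and Kleitman [2] proved that such nets have size independent of $N$. The dependence on $\varepsilon$ in fixed dimension has been studied extensively; see [7, 18, 23] for upper bounds and [5, 6] for lower bounds. Much less is known about the dependence on $d$. Matoušek [17] showed that $\Omega(e^{\sqrt{d/2}})$ points can be necessary for $\varepsilon=1/50$. Har-Peled and Jones [13] proposed substitutes for weak nets because the known constructions grow so quickly with $d$. To our knowledge, every earlier upper bound for arbitrary point sets and fixed $\varepsilon<1$ is at least exponential in $d$. Theorem 4.3 shows that Matoušek's lower bound cannot be raised to $e^{\Omega(d)}$.

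Section 2 fixes notation and lists the tools we use. Section 3 defines safe lists and recalls the classical bound. Section 4 contains the results and their proofs, and Section 5 concludes.

## 2. Notations and Preliminaries

The observed states are $p_x\in\mathbb R^d$ for $x\in X$, where $|X|=N$. We put $D=d+1$. For $K\subseteq X$, $\operatorname{conv}(K)$ is the hull of the corresponding states. States are in *general position* if no hyperplane contains more than $d$ of them. Logarithms are natural, $z^+=\max(z,0)$, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. We use the following standard results.

*Nets.* Consider a range space of VC-dimension $v$ with a finitely supported probability measure. With probability at least $1/2$, a sample of size $O((v/\alpha)\log(2/\alpha))$ meets every range of measure at least $\alpha$ [14]. Halfspaces in $\mathbb R^d$ have VC-dimension $d+1$. Hulls of at most $m\ge2$ points have VC-dimension $O(d^2m\log m)$ [16].

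*Radial isotropic position* [4, 12]. Suppose any $D$ of the vectors $v_x\in\mathbb R^D$ are linearly independent, and $\mu$ is a probability measure on $X$ whose atoms are all less than $1/D$. Then there is an invertible matrix $B$ such that the unit vectors $u_x=Bv_x/\|Bv_x\|$ satisfy $\mathbb E_\mu uu^T=\mathrm{Id}/D$.

*Upper bound theorem* [19]. An $F$-dimensional polytope with at most $D+F$ facets has at most $2\binom{D+\lfloor F/2\rfloor}{\lfloor F/2\rfloor}$ vertices.

*Gaussian facts.* Let $G$ be a standard Gaussian vector. Let $H_j^r(G)=\|r\|^j\mathrm{He}_j(\langle G,r\rangle/\|r\|)$, where $\mathrm{He}_j$ is the $j$th Hermite polynomial and $H_j^0=0$. For smooth $\psi$ with bounded derivatives and $j\ge1$,
$$\mathbb E\,\partial_r^j\psi(G)=\mathbb E[H_j^r(G)\psi(G)],\qquad \mathbb E[H_j^rH_j^{r'}]=j!\,\langle r,r'\rangle^j.\tag{1}$$
If $\mathcal C=-\mathcal C$, then $\Pr(G+v\in\mathcal C)\ge e^{-\|v\|^2/2}\Pr(G\in\mathcal C)$. If a random vector $v$ is independent of $G$, the mutual information between $v$ and $v+G$ is at most $\mathbb E\|v\|^2/2$.

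## 3. Background and Safe Lists

**Definition 3.1** (*$F$-safe list*). A finite set $\mathcal L\subset\mathbb R^d$ is an *$F$-safe list* if it meets $\operatorname{conv}(K)$ for every $K\subseteq X$ with $|K|\ge N-F$. It is an *interior $F$-safe list* if it meets the interior of every such hull.

The $F$-safe points of [1] are the interior $F$-safe lists of size one. The classical bound on list size is the following. We include a proof because we need its dependence on the dimension.

**Lemma 3.2** (*after* [2]). Let $\nu$ be a finitely supported probability measure on $\mathbb R^t$, and let $0<p\le 1$. Some set of at most $(t+2)^{O(t+1)}p^{-(t+1)}$ points meets every convex set of measure at least $p$.

*Proof:* While some such set $\mathcal C$ is missed, add a centerpoint $q$ of $\nu$ conditioned on $\mathcal C$. With probability at least $1/2$, a sample of $r=O((t+2)^3)$ points from the conditioned measure meets every closed halfspace containing $q$. In that case $q$ is in the hull of the sample. By Carathéodory's theorem, $t+1$ sampled points have $q$ in their hull with probability at least $1/(2r^{t+1})$.

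These hulls lie in $\mathcal C$, so they contain no previously chosen point. Each step therefore pierces new tuples of $\nu^{t+1}$-measure at least $p^{t+1}/(2r^{t+1})$. ∎

For a fixed adversarial fraction, this gives lists of size $d^{O(d)}$. We address two questions.

1. Must the list size be exponential in $d$?
2. Does the answer change if the safe point must be interior?

## 4. Resilience Using Safe Lists

### 4.1 Necessary Conditions on the List Size

We begin with interior lists. The proof counts the simplices that contain a given point by Gale duality, as in [25].

**Proposition 4.1.** Let $F\ge1$, and let $N=d+1+F$ states be in general position. Every interior $F$-safe list has at least $\frac12(N/F)^{F/2}$ points.

*Proof:* The list must meet the interiors of all $\binom{D+F}{F}$ simplices spanned by the states. Suppose $q$ is interior to one of them. Then
$$\Big\{w\in\mathbb R^X:\ w\ge0,\ \sum_xw_x(p_x,1)=(q,1)\Big\}$$
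is an $F$-dimensional polytope with at most $N$ facets. Each simplex with $q$ in its interior gives a different vertex of this polytope. By the upper bound theorem, the list size is at least
$$\frac12\prod_{i=\lfloor F/2\rfloor+1}^{F}\frac{D+i}{i}\ \ge\ \frac12\Big(\frac NF\Big)^{F/2}.\qquad∎$$

Polynomial size is impossible even without the interior requirement. The next statement is a version of Matoušek's bound [17] for all $\varphi$, using a stretched grid in the spirit of [6]. We include it for comparison only.

**Proposition 4.2.** For $0<\varphi<1$, there are states in $\mathbb R^d$ for which every $\lfloor\varphi N\rfloor$-safe list has at least $\frac\varphi2\exp\sqrt{\varphi d/12}$ points.

*Proof:* Take all points whose coordinates lie in $\{D,D^2,\dots,D^d\}$. Consider a safe list of $L$ points, which we may assume lie in the hull of the states. Put $\lambda=\log(2L/\varphi)$. For a candidate $q$, let $l_j$ be the number of grid values greater than $dq_j$.

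If $\sum_j l_j\ge\lambda d$, delete the states in the halfspace $\{z:\sum_jz_j/q_j\le d\}$. This halfspace contains $q$ and at most a fraction $\prod_j(1-l_j/d)\le e^{-\lambda}$ of the states.

Each remaining candidate has $l_j\le2\lambda$ for at least half of the indices $j$. Greedily choose at most $\log_2L+1$ indices so that every remaining candidate has such an index among them. For each chosen $j$, delete the states whose $j$th coordinate is one of the top $\lfloor2\lambda\rfloor+1$ values. If $l_j\le2\lambda$, every surviving state has $j$th coordinate less than $q_j$.

No candidate lies in the hull of the survivors. The deleted fraction is at most $\varphi/2+6\lambda^2/d$, and it must exceed $\varphi$. ∎

### 4.2 Sufficient List Size in Arbitrary Dimension

**Theorem 4.3.** For every $\varepsilon\in(0,1)$ there are $c,C>0$ with the following property. For all $d$ and $N$, all states in $\mathbb R^d$, and all $F\le(1-\varepsilon)N$, there is an $F$-safe list of size at most $\exp(Cd^{1-c})$.

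The difficulty is that the hull of the normal set $K$ may be arbitrarily thin in unknown directions. We first reweight the states so that $K$ looks uniformly spread among them. We then show that $K$ is thin in few directions, and that these directions can be guessed approximately. Finally, a few states of $K$ determine its widths in all directions, however small they are.

We need one probabilistic fact to fix the constants. Write $\kappa_j$ for the $j$th cumulant.

**Lemma 4.4.** For every $\beta>0$ there are an integer $k\ge4$ and $c_0\in(0,1)$ such that the following holds. If a bounded random variable $Z$ has $|\kappa_j(Z)|\le c_0(\mathbb EZ^2)^{j/2}$ for $3\le j\le k$, then $\Pr(Z^2<c_0\mathbb EZ^2)\le\beta$.

*Proof:* Otherwise, take counterexamples $Z_n$ for $k=n$ and $c_0=1/n$, with $\mathbb EZ_n^2=1$. Along a subsequence, their means tend to some $m$. By the method of moments, they converge in law to $\mathcal N(m,1-m^2)$. This law has no atom at $0$, which is a contradiction. ∎

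*Constants.* Put $\beta=\varepsilon^3/16$, $\zeta=\varepsilon^3/10$ and $\eta=\zeta/20$. Take $k$ and $c_0$ from Lemma 4.4. Choose an integer $I$ with $2(c_0\beta I)^{-1/2}\le\eta^2/9$, and set
$$\theta=\frac1I,\qquad c=\frac{5^{-I}}{100k^2},\qquad\tau=D^c,\qquad\Lambda=\frac D\tau,\qquad h_i=\tau^{5^i}\quad(0\le i\le I).$$
In this subsection, the $O(\cdot)$ and $o(\cdot)$ terms are uniform in everything except $\varepsilon$. We assume that $D$ is large, since Lemma 3.2 covers bounded $D$.

#### Reduction to deep points

Given a measure $\mu$ on $X$, call $q$ *$\alpha$-deep in $K$* if $q\in\operatorname{conv}(K\setminus Y)$ whenever $\mu(Y)<\alpha$.

**Proposition 4.5.** Let $N>De^\Lambda$ states be in general position, with uniform measure $\mu_0$. Let $\pi_0$ be any distribution on sets $K$ with $\mu_0(K)\ge\varepsilon$. Then some point is $e^{-2\Lambda}$-deep in $K$ with $\pi_0$-probability at least $e^{-2\Lambda}$.

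*Proof of Theorem 4.3 from Proposition 4.5:* First assume the hypotheses of the proposition, and put $\alpha=e^{-2\Lambda}$. By the minimax theorem, there is a finitely supported probability measure $\nu$ that gives mass at least $\alpha$ to the $\alpha$-deep points of every $K$ with $\mu_0(K)\ge\varepsilon$.

A closed halfspace containing an $\alpha$-deep point of $K$ contains at least $\alpha N$ members of $K$. By the net theorem, some $K_0\subseteq K$ of size $e^{O(\Lambda)}$ meets all such halfspaces. Hence $\operatorname{conv}(K_0)$ contains all these deep points, and $\nu(\operatorname{conv}(K_0))\ge\alpha$. Hulls of $e^{O(\Lambda)}$ points have VC-dimension $e^{O(\Lambda)}$. A second use of the net theorem gives $e^{O(\Lambda)}$ points that meet every $\operatorname{conv}(K_0)$.

For arbitrary states, replace each state by the same large number of nearby points in general position. Let the perturbation tend to zero and take a convergent subsequence of the lists. ∎

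The rest of this subsection proves Proposition 4.5.

#### An extremal reweighting

Among probability measures $\mu\ll\mu_0$ and $\pi\ll\pi_0$, choose a pair that maximizes
$$\mathbb E_{K\sim\pi}\,\mu(K)-\frac1\Lambda\Big(\log\max\frac{\mu}{\mu_0}+\log\max\frac{\pi}{\pi_0}\Big).$$
Put $\delta=\mathbb E_\pi\mu(K)$. The maximum is at least $\varepsilon$, so
$$\delta\ge\varepsilon,\qquad\mu\le e^\Lambda\mu_0,\qquad\pi\le e^\Lambda\pi_0.\tag{2}$$

Discard the states of $\mu$-measure zero. The atoms of $\mu$ are less than $1/D$, so we can put the vectors $(p_x,1)$ in radial isotropic position $u_x$. Unless stated otherwise, $\mathbb E$ and $\|\cdot\|_p$ now refer to $x\sim\mu$. Define
$$f_g(x)=\sqrt D\,\langle g,u_x\rangle,\qquad\Delta_K=D\,\mathbb E[1_Kuu^T]-\mu(K)\,\mathrm{Id}.$$
Then $\|f_g\|_2=\|g\|$, and $\Delta_K$ has trace zero and operator norm at most $1$.

**Lemma 4.6.** (a) Let $a\ge0$, and fix at most $e^a$ functions $w:X\to[0,1]$. With $\pi$-probability at least $1-e^{-a}$, all of them satisfy
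$$\mathbb E[w1_K]\le(\delta+3a/\Lambda)\,\mathbb Ew+e^{-a}.$$

(b) With $\pi$-probability at least $2/3$,
$$|\mu(K)-\delta|=O\Big(\frac\tau D\Big),\quad\|\Delta_K\|_{\rm HS}^2=O(\tau\log D),\quad\|\mathbb E[1_Ku]-\delta\,\mathbb Eu\|=O\Big(\frac{\tau\log D}D\Big).\tag{3}$$

*Proof:* If $0\le w\le e^a$, $\mathbb Ew=1$ and $y\ge0$, then
$$\pi\{K:\ \mathbb E[w1_K]>\delta+(a+y)/\Lambda\}\le e^{-y}.\tag{4}$$
Otherwise, replacing $\mu$ by $w\mu$ and conditioning $\pi$ on this event would increase the objective.

For (a), functions with $\mathbb Ew<e^{-a}$ satisfy the bound trivially. Normalize the others and apply (4) with $y=2a$.

For (b), integrating (4) with $w=1$ gives $\mathbb E_\pi|\mu(K)-\delta|\le2/\Lambda$. For every $w$ of mean $1$ with $0\le w\le4D$, integrating (4) then gives
$$\mathbb E_\pi\big(\mathbb E[w1_K]-\mu(K)\big)^+=O(\log D/\Lambda).\tag{5}$$

Take $w=D\langle u_z,u\rangle^2$ with $z\in X$. The difference in (5) is $e(z)=u_z^T\Delta_Ku_z$, and
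$$\mathbb E_z\,e(z)^+\ge\mathbb E_z[1_K(z)e(z)]=\|\Delta_K\|_{\rm HS}^2/D.$$
Hence $\mathbb E_\pi\|\Delta_K\|_{\rm HS}^2=O(\tau\log D)$.

Next let $\sigma$ be uniform in $\{\pm1\}^D$. The function $w_\sigma=(1+\langle\sigma,u\rangle/2)^2$ is at most $D$, and its mean lies in $[1/4,9/4]$. Put
$$e_\sigma=\mathbb E[(1_K-\mu(K))w_\sigma],\qquad\xi=\mathbb E[(1_K-\mu(K))u].$$
Then $\mathbb E_\sigma e_\sigma=0$ and $e_\sigma-e_{-\sigma}=2\langle\sigma,\xi\rangle$. Khintchine's inequality gives $\mathbb E_\sigma e_\sigma^+\ge\|\xi\|/4$, so (5) gives $\mathbb E_\pi\|\xi\|=O(\log D/\Lambda)$. Markov's inequality now yields (3). ∎

#### Envelopes for linear functions

The next lemma says that the magnitude of a linear function with moderate moments is described by a few known weight functions, up to constant factors on most of the weight.

**Lemma 4.7.** There is a partition $\mathcal P$ of $X$, with $\log|\mathcal P|\le D^{0.92}$, that has the following property. Let $\tau\le h\le D^{1/(100k^2)}$ and $s:X\to\mathbb R$. For each $Q\in\mathcal P$ there is a family $\mathcal R_Q(h,s)$ of $\exp(O(D/h^{10}))$ functions $X\to[0,h^6]$ that vanish outside $Q$. Whenever $\|g\|\le1$ and $\|f_g\|_{2k}\le h$, one can choose $\rho_Q\in\mathcal R_Q(h,s)$ so that $\rho=\sum_Q\rho_Q$ and $f=s+f_g$ satisfy
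$$\mathbb E\min(f^2,h^6)\le4\,\mathbb E\rho+o(1),\qquad\mathbb E(\rho-f^2/c_0)^+\le4\beta\,\mathbb E\rho+o(1).\tag{6}$$

*Proof:* **The partition.** Given a partition, write $\mu_Q$ and $\mathbb E_Q$ for conditioning on a part $Q$. For $x\in Q$, put $r_x=u_x-\mathbb E_Qu$, so that $\|r_x\|\le2$. Call $x$ *regular* if
$$\mu_Q\{z:\ |\langle r_x,r_z\rangle|>D^{-0.45}\}\le D^{-3}.$$
We call a point $z$ in this set a *witness* for $x$.

Start with the trivial partition. Suppose the irregular points have measure greater than $D^{-0.01}$. By random sampling, we can choose $D^3$ points in each part so that at least half of the irregular measure has a chosen witness. Split each part according to the first chosen witness, if there is one, and the sign of the inner product.

On each new part that has a witness, the mean of $r_x$ has norm at least $D^{-0.45}/2$. Thus $\sum_Q\mu(Q)\|\mathbb E_Qu\|^2$, which is at most $1$, increases by at least $D^{-0.91}/8$. The process stops within $8D^{0.91}$ rounds, and each round multiplies the number of parts by at most $2D^3+1$. In the final partition $\mathcal P$, the irregular points have measure at most $D^{-0.01}$.

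**One part.** Fix $Q$ and a number $a$. Let $\mathcal H$ be a nonempty finite set of vectors $g$ in the unit ball for which $Z_g(x)=\sqrt D\langle g,r_x\rangle$ has $L^{2k}(\mu_Q)$-norm at most $2h^2$. We claim that a single function $\rho_Q$ satisfies
$$\mathbb E_Q[1_{\rm reg}\min(f^2,h^6)]\le4\,\mathbb E_Q\rho_Q,\qquad\mathbb E_Q(\rho_Q-f^2/c_0)^+\le4\beta\,\mathbb E_Q\rho_Q+8/h,\tag{7}$$
with $f=s+a+Z_g$, for a fraction $\exp(-O(D/h^{10}))$ of the vectors $g\in\mathcal H$.

Let $g$ be uniform in $\mathcal H$. Put $J=\lceil h^{10k}\rceil$ and $\alpha=D^{-0.1/k}$. Observe
$$Y_n=\alpha\sqrt D\,g+G_n\qquad(1\le n\le J),$$
where the $G_n$ are independent standard Gaussians. Let $m_b^{(n)}(x)$ and $\kappa_j^{(n)}(x)$ be the moments and cumulants of $Z_g(x)$ given $Y_1,\dots,Y_n$. Up to (8), norms and expectations refer to the joint law of $g$, the observations, and an independent $x\sim\mu_Q$.

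For $b\le k$, the sequence $m_b^{(n)}$ is a martingale with $L^{2k/b}$-norm at most $(2h^2)^b$. Its increments are orthogonal. Hence there is an $n<J$ such that
$$\|m_b^{(n+1)}-m_b^{(n)}\|_2\le\sqrt{k/J}\,(2h^2)^b\quad\text{for all }b\le k.$$
The cumulant $\kappa_j$ is a fixed polynomial in the moments, and each of its monomials has total order $j$. Hölder's inequality gives $\|\kappa_j^{(n+1)}-\kappa_j^{(n)}\|_1=O(h^{-3k})$ for $j\le k$.

Let $\bar g$ be the conditional mean of $g$ given $Y_1,\dots,Y_{n+1}$. Shifting $Y_{n+1}$ by $yr_x$ multiplies the unnormalized posterior weights by $e^{y\alpha Z_g(x)}$. So the $(j-1)$st derivative of $\sqrt D\langle\bar g,r_x\rangle$, with respect to $Y_{n+1}$ in direction $r_x$, is $\alpha^{j-1}\kappa_j^{(n+1)}(x)$.

Fix $3\le j\le k$ and put $w(x)=1_{\rm reg}(x)\operatorname{sign}\kappa_j^{(n)}(x)$. This does not depend on $G_{n+1}$. By (1), Cauchy–Schwarz and $\|\bar g\|\le1$,
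$$\alpha^{j-1}\big|\mathbb E[w\kappa_j^{(n+1)}]\big|=\sqrt D\,\Big|\mathbb E\big\langle\bar g,\ \mathbb E_x[w(x)H_{j-1}^{r_x}(G_{n+1})\,r_x]\big\rangle\Big|\le\Big(D\,(j-1)!\ \mathbb E\big[w(x)w(z)\langle r_x,r_z\rangle^j\big]\Big)^{1/2},$$
where $z\sim\mu_Q$ is independent. By regularity, the last expectation is $O(D^{-1.35})$. Thus $|\mathbb E[w\kappa_j^{(n+1)}]|=O(D^{-0.075})=O(h^{-3k})$. Together with the bound on the increment, this gives
$$\mathbb E\big[1_{\rm reg}|\kappa_j^{(n)}|\big]=O(h^{-3k})\qquad(3\le j\le k).\tag{8}$$

Call a regular $x$ *exceptional* if $|\kappa_j^{(n)}(x)|>c_0h^{-k/2}$ for some $3\le j\le k$. By (8), the expected $\mu_Q$-measure of the exceptional points is $O(h^{-10})$. The expected relative entropy of the posterior with respect to the prior is the mutual information, which is at most $J\alpha^2D/2=O(D/h^{10})$. We can therefore fix $Y_1,\dots,Y_n$ so that the exceptional measure is at most $h^{-7}$ and the relative entropy is $O(D/h^{10})$.

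Let $v(x)$ be the posterior mean of $f(x)^2$. Set $\rho_Q=\min(v,h^6)$ on the regular points of $Q$, and $\rho_Q=0$ elsewhere. By concavity, the first left-hand side in (7) has posterior mean at most $\mathbb E_Q\rho_Q$.

Lemma 4.4 applies to $f(x)$ at every regular, nonexceptional $x$ with $v(x)\ge1/h$. So the second left-hand side has posterior mean at most $\beta\,\mathbb E_Q\rho_Q+2/h$.

By Markov's inequality, (7) holds with posterior probability at least $1/2$. If the relative entropy is $\mathrm{KL}$, such an event has prior probability at least $e^{-2\mathrm{KL}}/4$. This proves the claim.

**Assembly.** For each $Q$, take a $D^{-2}$-dense subset, of size $e^{O(D\log D)}$, of the vectors allowed in $\mathcal H$. For each $a\in D^{-1}\mathbb Z$ with $|a|\le\sqrt D+1$, apply the claim repeatedly to the vectors not yet covered. The resulting functions, together with $0$, form $\mathcal R_Q(h,s)$. Their number is as stated.

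Now let $g$ be as in the lemma. The parts with $\mathbb E_Qf_g^{2k}>h^{4k}$ have total measure at most $h^{-2k}$, and we use $\rho_Q=0$ on them. On every other part, $f_g=\mathbb E_Qf_g+Z_g$, and $Z_g$ has the required norm bound. Round $g$ and $\mathbb E_Qf_g$ to the chosen finite sets. This changes $f$ by $O(1/D)$, and both integrands in (7) are $O(h^3)$-Lipschitz in $f$. Averaging (7) over the parts gives (6), because $h^6(h^{-2k}+D^{-0.01})=o(1)$. ∎

#### Thin directions can be guessed

Choose a set $X_0\subseteq X$ of size $D^{O(1)}$ whose vectors $u_z$ meet every halfspace of $\mu$-measure at least $D^{-k}$. For each subspace spanned by at most $4D/h_i^2$ of these vectors, take a $(1/D)$-dense subset of its unit ball of minimum size. Let $\mathcal G_i$ be the union of these subsets, and let $\mathcal G=\mathcal G_1\cup\dots\cup\mathcal G_I$. Then
$$\log|\mathcal G_i|=O(D\log D/h_i^2),\qquad\log|\mathcal G|=O(D\log D/\tau^{10}).$$

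For $0\le i<I$, an *envelope of scale $i$* is a sum $\rho=\sum_Q\rho_Q$ with $\rho_Q\in\mathcal R_Q(h_i,f_{g_0})$ for some $g_0\in\mathcal G_{i+1}$. We call the functions $\rho_Q$ its *pieces*. There are $\exp(O(D\log D/h_i^{10}))$ possible pieces of scale $i$. A set $A\subseteq X$ is *spread* if every envelope satisfies
$$\mathbb E[\rho1_A]\ge8\beta\,\mathbb E\rho-1/\log D.$$

**Lemma 4.8.** If $A$ is spread, $\|g\|=1$ and $\mathbb E[1_Af_g^2]\le\theta$, then $g$ is within distance $\eta$ of $\mathcal G$.

*Proof:* Suppose $\|g'\|\le1$ and $\|f_{g'}\|_{2k}>h\ge2$. Since $|f_{g'}|\le\sqrt D$, the set $\{|f_{g'}|>h/2\}$ has measure at least $2D^{-k}$. It therefore meets $X_0$.

Start with $U=\{0\}$, and let $P_U$ denote orthogonal projection onto $U$. While the residual $g'=g-P_Ug$ has $\|f_{g'}\|_{2k}>h_0$, add to $U$ the vector $u_z$, $z\in X_0$, that maximizes $|\langle g',u_z\rangle|$. Let $U_i$ be the subspace at the first time that $\|f_{g'}\|_{2k}\le h_i$. Every earlier step lowers $\|g'\|^2$ by at least $h_i^2/(4D)$. Hence $\dim U_i\le4D/h_i^2$.

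Since $U_I\subseteq\dots\subseteq U_0$, some $i<I$ satisfies $\|P_{U_i}g-P_{U_{i+1}}g\|\le I^{-1/2}$. Put $h=h_i$ and $g_1=g-P_{U_i}g$. Choose $g_0\in\mathcal G_{i+1}\cap U_{i+1}$ within $1/D$ of $P_{U_{i+1}}g$. Then $g_0\perp g_1$ and
$$\|g-g_0-g_1\|\le I^{-1/2}+1/D.$$

Apply Lemma 4.7 to $f=f_{g_0}+f_{g_1}$. Since $A$ is spread,
$$\mathbb E[1_Af^2]\ge c_0\big(\mathbb E[\rho1_A]-\mathbb E(\rho-f^2/c_0)^+\big)\ge c_0\beta\,\mathbb E\min(f^2,h^6)-o(1).$$
The left side is at most $4/I+o(1)$. Splitting according to whether $|f|\le h^3$ gives
$$\|g_1\|^2=\mathbb E[ff_{g_1}]\le\big(\mathbb E\min(f^2,h^6)\big)^{1/2}+\|f\|_2\,\|f_{g_1}\|_4\,\mu\{|f|>h^3\}^{1/4}.$$
The first term is at most $\eta^2/9+o(1)$, and the second is $O(h^{-1/2})$. Therefore $\|g-g_0\|\le2\eta/3+o(1)$. ∎

**Lemma 4.9.** There are an integer $t=O(\tau\log D)$, a subspace $\Phi$ of dimension at most $t$, and an event of $\pi$-probability $e^{-o(\Lambda)}$ on which (3) holds, with the following property. Let $\pi'$ be $\pi$ conditioned on this event. Let $K_1,\dots,K_R$ be independent samples from $\pi'$, where $\log R\le\tau^3$. With probability $1-o(1)$, every intersection $A$ of one, two or three of these sets satisfies
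$$\mathbb E[1_Af_g^2]\ge\theta\|g\|^2\quad\text{for all }g\in\Phi^\perp.\tag{9}$$

*Proof:* **One set.** For each scale $i$, apply Lemma 4.6(a) to the functions $1_Q-\rho_Q/h_i^6$, with $a$ a large constant multiple of $D\log D/h_i^{10}$. With probability at least $1/2$, the set $K$ satisfies all these inequalities as well as (3). Consider only such sets $K$. Summing the inequalities over $Q$ shows that every envelope of scale $i$ satisfies
$$\mathbb E[\rho1_K]\ge\delta\,\mathbb E\rho-h_i^6\big(|\mu(K)-\delta|+3a/\Lambda+|\mathcal P|e^{-a}\big)\ge\delta\,\mathbb E\rho-O(1/\tau).$$

For a subspace $\Phi$, let $\mathcal G(\Phi)$ be the set of members of $\mathcal G$ within $\eta$ of a unit vector of $\Phi^\perp$. Start with $\Phi=\{0\}$. While some $g_0\in\mathcal G(\Phi)$ has $g_0^T\Delta_Kg_0<-\zeta\|g_0\|^2$, add $g_0$ to $\Phi$.

At each step, the normalized projection $e$ of $g_0$ onto the current $\Phi^\perp$ is within $2\eta$ of $g_0$. Hence $e^T\Delta_Ke\le-\zeta/2$. The vectors $e$ are orthonormal, so the number of steps is at most $4\|\Delta_K\|_{\rm HS}^2/\zeta^2$. By (3), this is at most some $t=O(\tau\log D)$.

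There are at most $(|\mathcal G|+1)^t=e^{o(\Lambda)}$ possible outcomes $\Phi$. Condition on the most likely one to obtain $\pi'$. Every $K$ in its support satisfies
$$\mathbb E[w1_K]\ge(\delta-\zeta)\,\mathbb Ew-O(1/\tau)\tag{10}$$
whenever $w$ is an envelope, or $w=f_{g_0}^2$ with $g_0\in\mathcal G(\Phi)$.

**Intersections.** Fix a set $A'\subseteq X$. Apply Lemma 4.6(a), with $a=\zeta\Lambda/3$, to the functions $w1_{X\setminus A'}/D$, where $w$ is a piece or $w=f_{g_0}^2$ with $g_0\in\mathcal G$. Sum over the pieces of an envelope where necessary. Except with $\pi'$-probability $e^{-\zeta\Lambda/3+o(\Lambda)}$, every $w$ in (10) then satisfies
$$\mathbb E[w1_{K\setminus A'}]\le(\delta+\zeta)\,\mathbb E[w1_{X\setminus A'}]+D|\mathcal P|e^{-a}.$$
Subtracting this from (10) gives
$$\mathbb E[w1_{K\cap A'}]\ge\delta\,\mathbb E[w1_{A'}]-2\zeta\,\mathbb Ew-O(1/\tau).$$

By independence and a union bound, with probability $1-o(1)$ this holds whenever $K=K_i$ and $A'$ is an intersection of one or two of the other sampled sets. Every $A$ in the statement then satisfies
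$$\mathbb E[w1_A]\ge(\delta^3-5\zeta)\,\mathbb Ew-O(1/\tau)\ge8\beta\,\mathbb Ew-O(1/\tau).\tag{11}$$
In particular, $A$ is spread.

Suppose (9) fails for a unit vector $g\in\Phi^\perp$. Lemma 4.8 gives $g_0\in\mathcal G(\Phi)$ with $\mathbb E[1_Af_{g_0}^2]\le(\sqrt\theta+\eta)^2\le4\eta^2$. This contradicts (11), because $\mathbb Ef_{g_0}^2\ge(1-\eta)^2$. ∎

#### A few states determine all widths

Inequality (9) gives no lower bound outside $\Phi^\perp$. The next lemma handles the remaining directions. It is the reason that the precision of the states does not enter Theorem 4.3.

**Lemma 4.10.** Let $a_1,\dots,a_n\in\mathbb R^D$, and write $\|g\|_K^2=\sum_{i\in K}\langle g,a_i\rangle^2$. Let $\dim\Phi\le t$. Let $\mathcal K$ be a family of subsets of $[n]$ such that
$$\|g\|^2_{K\cap K'\cap K''}\ge\tfrac\theta2\|g\|_{[n]}^2\quad\text{for all }K,K',K''\in\mathcal K\text{ and }g\in\Phi^\perp.$$
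Put $b=1+\sqrt{2/\theta}$ and $\gamma=1/(20b^2\sqrt n)$. Then each $K\in\mathcal K$ has a *fingerprint* $T\subseteq K$, of size $O(t^2\log n)$, such that
$$T\subseteq K'\in\mathcal K\quad\Longrightarrow\quad\|g\|_{K'}\ge\gamma\|g\|_K\ \text{ for all }g\in\mathbb R^D.$$

*Proof:* Fix $K$. Let $V\subseteq\mathbb R^K$ consist of the vectors $(\langle g,a_i\rangle)_{i\in K}$, and let $V_0$ consist of those with $g\in\Phi^\perp$. Let $\Pi$ be the orthogonal projection of $\mathbb R^K$ onto $V\cap V_0^\perp$. Its rank is at most $t$. For $f\in V$, applying the hypothesis to $f-\Pi f\in V_0$ gives
$$\|f\|\le b\big(\|\Pi f\|+\|f1_{K'\cap K''}\|\big).\tag{12}$$

Call a unit vector $f\in V$ *weak* if $\|f1_{K'}\|\le\gamma$ for some $K'\in\mathcal K$. If there are no weak vectors, take $T=\emptyset$. Otherwise, choose at most $(3/\gamma)^t$ weak representatives whose projections are $\gamma$-dense among the projections of all weak vectors. By (12) applied to differences, every weak vector is within $3b\gamma$ of a representative.

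Let $\ell_i=\|\Pi e_i\|^2$, so that $\sum_i\ell_i\le t$. A representative $\tilde f$ has $\|\Pi\tilde f\|\ge1/(2b)$ by (12). For $Y=\{i:|\tilde f_i|\ge1/(4b\sqrt n)\}$, Cauchy–Schwarz gives
$$\frac1{4b}\le\|\Pi(\tilde f1_Y)\|\le\Big(\sum_{i\in Y}\ell_i\Big)^{1/2}.$$
An index drawn with probability proportional to $\ell_i$ therefore lies in $Y$ with probability at least $1/(16b^2t)$. By a union bound, some set $T$ of $O(t^2\log n)$ indices meets the set $Y$ of every representative.

Every weak $f$ then has an index $i\in T$ with $|f_i|\ge1/(4b\sqrt n)-3b\gamma>\gamma$. So if $T\subseteq K'$, no unit vector of $V$ has $\|f1_{K'}\|\le\gamma$. ∎

#### Proof of Proposition 4.5

Let $\operatorname{cone}(K)$ be the set of nonnegative combinations of the vectors $u_x$, $x\in K$, with coefficients not all zero. It is convex, and its rays correspond to the points of $\operatorname{conv}(K)$. Take $\Phi$, $t$ and $\pi'$ from Lemma 4.9.

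Independently draw a sequence $S=(x_1,\dots,x_n)$ of $n=D^6$ points from $\mu$, sets $K_1,\dots,K_R$ from $\pi'$, and a standard Gaussian $G$. The number $R$, with $\log R\le\tau^3$, is chosen below. Put $a_i=u_{x_i}$. In sums and norms over the sample, we identify $K$ with $\{i:x_i\in K\}$.

Let $\mathcal E$ be the event that (9) holds and that all entries of the sample means of $1_Au$ and $1_Auu^T$ are within $D^{-2.5}$ of their expectations. Here $A$ ranges over $X$ and the intersections in Lemma 4.9. By that lemma and Hoeffding's inequality, $\Pr(\mathcal E)\ge1/2$. On $\mathcal E$, Lemma 4.10 applies to $K_1,\dots,K_R$. The number of possible fingerprints is at most some $M=\exp(O(\tau^2\log^4D))$.

**A common affine space.** Put
$$y_G=\delta\,\mathbb Eu+\frac{G}{D\log D},\qquad\mathcal A=y_G+\Phi.$$
Say that $K$ *fits* if it meets $S$ and there are weights $w_i\in[1/2,3/2]$ with
$$y_K:=\frac1n\sum_{i\in K}w_ia_i\in\mathcal A.$$

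Fix an outcome in $\mathcal E$ and one of the sampled sets $K$. Let $P$ be the projection onto $\Phi^\perp$, and put
$$\hat y=\frac1n\sum_{i\in K}a_i,\qquad\hat\Sigma=\frac Dn\sum_{i\in K}(Pa_i)(Pa_i)^T.$$
On $\Phi^\perp$ we have $\hat\Sigma\succeq(\theta/2)\mathrm{Id}$. The weights
$$w_i=1+D\big\langle\hat\Sigma^{-1}P(y_G-\hat y),\,a_i\big\rangle$$
give a point of $\mathcal A$.

By (3), $y_G-\hat y=(G+v)/(D\log D)$ with $\|v\|=O(\tau\log^2D)$. If $v$ were zero, each $w_i-1$ would be a centered Gaussian with standard deviation $O(1/\log D)$. All of them would then lie in $[-1/2,1/2]$ with probability at least $1/2$. By the Gaussian shift inequality, $K$ fits with probability at least some $p_0=\exp(-O(\tau^2\log^4D))$.

Choose $R=\lceil4M/p_0\rceil$. Given $\mathcal E$, more than $M$ of the sets fit with probability at least $p_0/2$, and two of these have the same fingerprint. By symmetry, two independent sets $K,K'\sim\pi'$ satisfy the following with probability at least $p_0/(4R^2)$:
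$$K\text{ and }K'\text{ fit},\qquad\gamma\|g\|_K\le\|g\|_{K'}\le\gamma^{-1}\|g\|_K\ \text{ for all }g.\tag{13}$$
Fix a value of $G$ for which this probability bound holds. The affine space $\mathcal A$ is now fixed, and its dimension is at most $t$.

**A random point of $\mathcal A$.** Let $E_K=\{\sum_{i\in K}z_ia_i:\|z\|\le1\}$. Its support function is $\|\cdot\|_K$. Under (13),
$$\gamma E_K\subseteq E_{K'}\subseteq\gamma^{-1}E_K,\qquad y_K-y_{K'}\in\tfrac4\gamma(E_{K'}\cap\Phi),\qquad y_K+\tfrac1{4n}E_K\subseteq\operatorname{cone}(K\cap S).$$
Cover $y_{K'}+\frac4\gamma(E_{K'}\cap\Phi)$ by $D^{O(t)}$ translates of $\frac\gamma{4n}(E_{K'}\cap\Phi)$ with centers in $\mathcal A$. The centers depend only on $S$ and $K'$. Under (13), one of them lies in $\operatorname{cone}(K\cap S)$.

Let $y$ be a uniformly chosen center, or a fixed point of $\mathcal A$ if $K'$ does not fit. Then $y$ is independent of $K$, and its law $\nu$ is finitely supported. Moreover,
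$$\Pr\big(y\in\operatorname{cone}(K\cap S)\big)\ge p\qquad\text{for some }p=\exp(-O(\tau^2\log^4D)).$$

**Depth.** For a $\pi'$-fraction at least $p/2$ of the sets $K$, this probability conditioned on $K$ is at least $p/2$. Consider such a $K$. If $\mu(Y)\le p/(4n)$, then $S$ meets $Y$ with probability at most $p/4$. Hence $\nu(\operatorname{cone}(K\setminus Y))\ge p/4$.

Lemma 3.2, applied inside $\mathcal A$, gives $L_0\le\exp(O(\tau^3\log^5D))$ points that meet all these cones. For each such $K$, one of these points represents a $p/(4nL_0)$-deep point of $K$. Otherwise we could exclude each point from the cone by deleting a set of measure less than $p/(4nL_0)$, and the union of these sets would be a permitted $Y$.

By pigeonhole, a single point is $e^{-o(\Lambda)}$-deep in $K$, with respect to $\mu$, with $\pi$-probability $e^{-o(\Lambda)}$. By (2), it is $e^{-2\Lambda}$-deep with respect to $\mu_0$, with $\pi_0$-probability at least $e^{-2\Lambda}$. ∎

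### 4.3 Improvement in Resilience with Interior Safe Points

We return to the definition of safety in [1]. Let $L^\circ(d,\varphi)$ be the least size that guarantees an interior $F$-safe list for all $N$ states in general position, whenever $F\le\varphi N$ and $N-F\ge d+1$. The last condition is needed for the normal hull to have an interior.

**Theorem 4.11.** Fix $\varphi\in(0,1)$, and put $m=\varphi(d+1)/(1-\varphi)$. There are $c,C>0$, depending only on $\varphi$, such that
$$\tfrac12(1/\varphi)^{(m-1)/2}\ \le\ L^\circ(d,\varphi)\ \le\ e^{Cd^{1-c}}(e/\varphi)^m.$$
Moreover, any $N\ge e^{Cd^{1-c}}$ states in general position have an interior $\lfloor\varphi N\rfloor$-safe list of size at most $e^{Cd^{1-c}}$.

*Proof:* The lower bound is Proposition 4.1 with $F=\lfloor m\rfloor$. It is trivial if $m<1$.

Let $\varepsilon=(1-\varphi)/2$, and let $L$ be the bound of Theorem 4.3 for this $\varepsilon$. Suppose first that $N\ge Ld/\varepsilon$. We claim that the list given by that theorem meets the interior of $\operatorname{conv}(K)$ whenever $|K|\ge2\varepsilon N$. If it does not, choose a supporting hyperplane through each candidate on the boundary of $\operatorname{conv}(K)$, and delete the at most $d$ states on that hyperplane. At least $\varepsilon N$ states remain, and their hull contains no candidate. This is a contradiction.

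Now suppose that $N<Ld/\varepsilon$. Put $n=N-F$, so that $n\ge D$ and $F\le mn/D$. Let $p$ be the probability that a random $D$-subset of $X$ lies in a given $n$-subset. Then
$$\frac1p=\prod_{i=0}^{D-1}\Big(1+\frac F{n-i}\Big)\le\prod_{j=1}^D\Big(1+\frac mj\Big)\le\exp\int_0^D\log\Big(1+\frac mz\Big)dz\le\Big(\frac e\varphi\Big)^m.$$
Take the centroids of $\lceil N/p\rceil$ independent random $D$-subsets. They all miss the interior of a given normal hull with probability at most $e^{-N}$. There are at most $2^N$ such hulls, so some choice is an interior $F$-safe list. Enlarging $C$ completes the proof. ∎

**Remark 1.** In a complete synchronous network with $N>3F$, the normal agents can agree on a single vector of reported states that contains each normal agent's true state [22]. They can then select the same list. Agreement on a safe list of size $\exp(O(d^{1-c}))$ therefore needs only $N>3F$, whereas agreement on one safe point also needs $N>(d+1)F$ [20].

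**Remark 2.** The agents do not learn which candidate is safe, and we give no efficient algorithm for computing the lists. The constant $c$ depends on the compactness argument in Lemma 4.4, and we have not made it explicit.

### 4.4 Comparison with Other Approaches

Recent centerpoint algorithms [8, 9] improve on the $\Omega(N/d^2)$ resilience that [1] obtains from approximate centerpoints. They return one point, so they remain subject to the $N/(d+1)$ limit. Lists can pass this limit, and Theorem 4.3 lowers their size from the $d^{O(d)}$ of Lemma 3.2 to $\exp(O(d^{1-c}))$ for every fixed adversarial fraction.

Several ingredients of the proof have precedents.

- Radial isotropic position was applied to centerpoints by Cherapanamjeri [8].
- Density increments were used for weak nets by Moran and Yehudayoff [21].
- The passage from fractional to exact piercing follows Alon and Kleitman [3].
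- Conditioning on Gaussian observations is a form of stochastic localization [10, 11].
- The energy increments and the choice of scale follow standard regularity arguments [24].
- Encoding a set by a small fingerprint goes back to Kleitman and Winston [15].

The steps that we believe are new are Lemmas 4.7–4.10. They control the thin directions of the normal hull without any bound on its aspect ratio.

## 5. Conclusion

A single safe point tolerates an adversarial fraction of only about $1/(d+1)$. We showed that a list of subexponential size tolerates any fixed fraction below one, for arbitrary real states and any number of agents. For interior safe points and states in general position, the worst-case list size is exponential in $d$, and this cost disappears in large neighborhoods. Without the interior requirement, the optimal size for a fixed fraction lies between $\exp(\Omega(\sqrt d))$ and $\exp(O(d^{1-c}))$. Determining the correct exponent remains open.
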